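\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{The Optimal Exponent for Stationary Generation of Independent Samples over Countably Infinite Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the best exponential tail for the number of random digits read by a time-invariant rule that generates an i.i.d.\ sequence on a countably infinite alphabet. For fair digits in base $A$, the optimal exponent is the large deviation exponent of the event that the average negative log-likelihood exceeds $\log A$. Rules that read only past digits come arbitrarily close to it. For biased digits we give upper and lower bounds, which coincide when the entropy gap $\delta$ is small and the two log-likelihoods have different standard deviations $\sigma_1,\sigma_2$. The exponent is then asymptotic to $\delta^2/(2(\sigma_1-\sigma_2)^2)$.
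\end{abstract}

\section{Introduction}
Deviations of the log-likelihood from the entropy control the error of many procedures that work on one block of fixed length. This paper shows that they also give the exact cost of a procedure that has no block length, no starting time and no error: the stationary generation of an i.i.d.\ sequence from random digits.

Let $P=\{p_k\}$ be a distribution on a finite or countably infinite alphabet $\mathcal X$, with all $p_k>0$. For $X\sim P$, write $H(P)$ and $\sigma(P)$ for the mean and the standard deviation of $-\log P(X)$, with natural logarithms. Zhao \cite{zhao} proved that if $\sum_k p_k^{1-r}\le C_r<\infty$ for some $0<r<1$, then i.i.d.\ copies of $X$ satisfy
\begin{align}
\mathbb P\left(\left|\frac1n\sum_{i=1}^n\log P(X_i)+H(P)\right|\ge\epsilon\right)\le 2\exp\left(-\frac{n\epsilon^2}{2C_r/(\sqrt\pi r^2)+2\epsilon/r}\right). \label{zhao}
\end{align}
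We ask whether the hypothesis of \eqref{zhao}, and the true exponent of its left side, decide how locally the sample itself can be produced.

Let $(U_i)_{i\in\mathbb Z}$ be i.i.d.\ \emph{digits} with law $\mu$ on a set $\mathcal A$ of finite size $A\ge2$. The smallest and largest masses of $\mu$ are $\mu_{\min}>0$ and $\mu_{\max}$. Consider a deterministic rule that first reads $U_0$. At each step, depending on what it has seen, it either reads the next digit to the left or right of the interval already read, or stops and outputs a letter $X_0\in\mathcal X$. Let $N$ be the number of digits read. The same rule started at site $i$ outputs $X_i$. We call the rule a \emph{generator} if $N<\infty$ almost surely and $(X_i)_{i\in\mathbb Z}$ is i.i.d.\ with law $P$. It is \emph{causal} if it always reads to the left. Define
\begin{align*}
\theta^*=\sup\{\theta>0:\ \textnormal{some generator has } \mathbb P(N>n)=O(e^{-\theta n})\},
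\end{align*}
with $\theta^*=0$ if the set is empty. We assume throughout that $H(P)<H(\mu)$.

For fair digits and every infinite alphabet we prove that
\begin{align}
\theta^*=\sup_{0\le r<1}\Big\{r\log A-\log\sum_k p_k^{1-r}\Big\}
=-\lim_{n\to\infty}\frac1n\log\mathbb P\left(-\frac1n\sum_{i=1}^n\log P(X_i)\ge\log A\right). \label{fair}
\end{align}
The second equality is Cram\'er's theorem \cite{dz}; our result is the first. For biased digits we find $\theta^*$ exactly when the entropy gap is small and $\sigma(\mu)\ne\sigma(P)$. As the gap closes,
\begin{align}
\theta^*\sim\frac{(H(\mu)-H(P))^2}{2(\sigma(\mu)-\sigma(P))^2}. \label{biased}
\end{align}

In ergodic theory, generators are known as finitary codes. For finite $\mathcal X$, Keane and Smorodinsky \cite{ks} proved that they exist, del Junco \cite{dj} studied one-sided ones, and Serafin \cite{serafin} obtained a finite expected coding length. Meyerovitch and Spinka \cite{ms} proved existence results on countable alphabets. The closest work is that of Harvey, Holroyd, Peres and Romik \cite{hhpr}, who proved $\theta^*>0$ for finite $\mathcal X$, with a code that needs only a lower bound on $H(\mu)$. They do not determine the exponent, and to our knowledge the values given here are new on finite alphabets too. At equal entropies, Harvey and Peres \cite{hp} showed that $\sigma(\mu)\neq\sigma(P)$ forces $\mathbb E\sqrt N=\infty$.

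We take the outline of our construction from \cite{hhpr}: cut the digits at markers, extract fair bits as in Elias \cite{elias}, spend them as in Knuth and Yao \cite{ky}, and pass on what is left. The marker in \cite{hhpr} is one long word, and long stretches without it are too likely for our purpose. We obtain markers from Lazard elimination instead \cite[Chapter 5]{lothaire}. We also couple digits and letters in order of likelihood. That idea, and the resulting difference of standard deviations, are known from the approximate conversion of a single block \cite{kh,ctk}. Our converse is a change of measure in the spirit of Marton and Shields \cite{marton}.

Section \ref{sec:main} proves upper and lower bounds on $\theta^*$ for all $\mu$, and shows that $\theta^*>0$ exactly under the hypothesis of \eqref{zhao}. Section \ref{sec:exact} derives \eqref{fair} and \eqref{biased}.

\section{Main Result}\label{sec:main}
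We use the condition introduced in \cite{zhao}, which is automatic on finite alphabets.

\textbf{Assumption 1.} For some $0<r_0<1$, the series $\sum_k p_k^{1-r_0}$ converges.

No exponential tail is possible without it.
\begin{proposition}\label{necessary}
If $\theta^*>0$, then Assumption 1 holds.
\end{proposition}
\begin{proof}
The $N$ digits read force the value of $X_0$, so $P(X_0)\ge\mu_{\min}^N$. Hence $\sum_kp_k^{1-r}=\mathbb E[P(X_0)^{-r}]\le\mathbb E[\mu_{\min}^{-rN}]$, which is finite for small $r>0$ if $N$ has an exponential tail.
\end{proof}

Let $\Lambda_P(t)=\log\sum_kp_k^{1-t}$. For a distribution $Q=\{q_k\}$, let $c(Q,P)=-\sum_kq_k\log p_k$, and let $D(Q\|P)$ be the relative entropy. We need two standard inequalities. The first is the Gibbs variational inequality
\begin{align}
t\,c(Q,P)\le D(Q\|P)+\Lambda_P(t),\qquad t\in\mathbb R. \label{gibbs}
\end{align}
For the second, let $Z_1,\dots,Z_m$ be i.i.d.\ with law $R$ under $\mathbb P$, and let $\bar R$ be the average of their laws under another measure $\mathbb P'$. The chain rule and convexity give
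\begin{align}
m\,D(\bar R\|R)\le D(\mathbb P'\|\mathbb P). \label{average}
\end{align}

The range of the average negative log-likelihood at large deviation cost $u^2/2$ is described by
\begin{align*}
a_P(u)=\begin{cases}\sup\{c(Q,P):D(Q\|P)\le u^2/2\},&u\ge0,\\ \inf\{c(Q,P):D(Q\|P)\le u^2/2\},&u\le0.\end{cases}
\end{align*}
This function is nonnegative and nondecreasing, and $a_P(0)=H(P)$. Under Assumption 1 it is finite by \eqref{gibbs}. It is then continuous at $0$ by \eqref{gibbs} and $\Lambda_P'(0)=H(P)$. It is continuous elsewhere because on each half-line it is concave or convex in $u^2$. Define $a_\mu$ in the same way, and put
\begin{align*}
\psi(u)=a_P(u)-a_\mu(u).
\end{align*}
Our bounds are stated in terms of $\psi$. They rest on three propositions, the first of which provides the markers. For a word $w$ we write $|w|$ for its length, and $\mu(w)$ or $P(w)$ for its product probability.

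\begin{proposition}\label{markers}
For every $M\geq 1$ there are an integer $K$, a set $\mathcal W$ of words of length at least $M$, and a shift-invariant rule declaring some sites to be markers, such that:
\begin{enumerate}[label=(\roman*)]
\item whether $t$ is a marker depends only on $U_{t-K+1},\dots,U_t$;
\item if $t$ is a marker, then $t+\ell$ is the next one if and only if $U_{t+1}\cdots U_{t+\ell}\in\mathcal W$;
\item almost surely the markers are unbounded in both directions;
\item the number $z_j$ of words of length $j$ that are prefixes of words of $\mathcal W$ is bounded by a polynomial in $j$.
\end{enumerate}
\end{proposition}
\begin{proof}
Start with $\mathcal W=\mathcal A$ and every site a marker. Given a system satisfying (i)--(iv), choose a shortest word $v\in\mathcal W$. Erase each marker $t$ such that $t-|v|$ is an old marker and $U_{t-|v|+1}\cdots U_t=v$. By (ii), these are the right ends of the blocks that spell $v$. The remaining markers satisfy (i) with $K+|v|$, and (ii) with
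\begin{align*}
\mathcal W'=\{v^iw:\ i\ge0,\ w\in\mathcal W\setminus\{v\}\}.
\end{align*}
An old marker is followed by a word $w\ne v$ with positive probability. Thus new markers have positive probability, and ergodicity gives (iii). A prefix of a word of $\mathcal W'$ is a power of $v$ followed by a prefix of a word of $\mathcal W$, so $z'_j\le z_0+\dots+z_j$, which gives (iv).

Each step removes a shortest word and adds only longer words. There are finitely many words of each length, so after finitely many steps no word is shorter than $M$.
\end{proof}

The next proposition turns a coupling of finite words into a generator. A \emph{type} is the set of all rearrangements of a word. Sums over $T$ run over the types in $\mathcal A^L$, of which there are at most $(L+1)^A$.

\begin{proposition}\label{construction}
Let $L\ge1$, and let $\kappa(\cdot|T)$ be distributions on $\mathcal X^L$ with $\sum_T\mu(T)\kappa(y|T)=P(y)$ for all $y$. For $0<r<1$, set
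\begin{align*}
\gamma=\frac1{1-2^{r-1}},\qquad \rho(T)=\gamma\sum_y\kappa(y|T)^{1-r},\qquad G=\sum_T\mu(T)|T|^{-r}\rho(T).
\end{align*}
If $0<\theta<-L^{-1}\log G$, then some causal generator has $\mathbb P(N>n)=O(e^{-\theta n})$.
\end{proposition}
\begin{proof}
\textit{Spending bits.} Let $q$ be a distribution on a countable set. By Kraft's inequality there is a binary tree with one leaf labeled $y$ at depth $j$ for each term $2^{-j}$ in the binary expansion of $q(y)$ \cite{ky}. To \emph{draw} from $q$ is to follow bits down this tree to a leaf. With fair bits the label has law $q$, and summing a geometric series shows that the number $B$ of bits used satisfies
\begin{align}
\mathbb E[2^{rB}]\le\gamma\sum_yq(y)^{1-r}. \label{draw}
\end{align}
For a word $v$ of length $m\le L$, let $\kappa(\cdot|v)$ be the average of $\kappa(\cdot|T)$, where $T$ is the type of $v$ extended by $L-m$ independent digits. It depends only on the type of $v$. We will draw only from these laws and from $P^m$, $m\le L$. Each is a mixture of the $\kappa(\cdot|T)$ or a marginal of one. Since $x^{1-r}$ is subadditive, the right side of \eqref{draw} is always at most $\bar\rho=\sum_T\rho(T)<\infty$.

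\textit{Extracting bits.} Take the markers of Proposition \ref{markers}, with $M$ to be chosen later. Cut each $w\in\mathcal W$ into pieces $v_1,\dots,v_J$, all of length $L$ except the last, whose length is $m\in[1,L]$. Group the words of $\mathcal W$ into classes according to the sequence of types of their pieces. The words in a class $\mathcal C$ are equally likely. As in \cite{elias}, split $\mathcal C$ into subsets whose sizes are distinct powers of two, and label a subset of size $2^b$ bijectively by $\{0,1\}^b$. If $b(w)$ is the length of the label of $w$, then
\begin{align}
\sum_{w\in\mathcal C}2^{-rb(w)}\le\gamma|\mathcal C|^{1-r}. \label{extract}
\end{align}
Given the class of $w$ and $b(w)$, the label is a string of fair bits.

\textit{The generator.} A \emph{run} starts at a marker with an empty stack of bits and moves to the right. In each block between consecutive markers, with word $w=v_1\cdots v_J$, it acts as follows.
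\begin{itemize}
\item At the end of $v_j$, for $2\le j\le J$, it draws from $\kappa(\cdot|v_j)$.
\item At the end of the block it also draws from $P^m$, and then pushes the label of $w$ on the stack.
\end{itemize}
Draws pop their bits from the stack. The drawn words have total length $(J-1)L+m=|w|$, and are written in order on the sites of the block. A draw that runs out of bits \emph{fails}: its sites stay blank, and the run continues with an empty stack. The actions at time $t$ use only digits up to $t$, and the draw for site $t$ takes place at a time in $[t,t+2L]$.

Suppose that the stack of one run is a top segment of the stack of another. This remains true after every push and every draw, failed or not, and each successful draw of the first run is reproduced by the second. In particular, starting a run earlier never changes or removes a written letter.

The generator reads $U_0,U_{-1},\dots$. After $n+K$ digits it knows the markers in $[-n,0]$, and it performs the run from the first of them up to time $0$. If this writes a letter on site $-2L$, it stops and outputs that letter.

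\textit{An ideal run.} Let $\tau$ be the first marker in $[-n,\infty)$. By Proposition \ref{markers}, $\tau$ is a stopping time, and the blocks after it are i.i.d.\ with law $\mu(w)$, $w\in\mathcal W$. The \emph{ideal run} starts at $\tau$ with an infinite stack of independent fair bits. Condition on $\tau$, the digits up to $\tau$, and the classes and label lengths of all later blocks. The schedule of draws and pushes is then deterministic, and all the bits are fair and independent. Each draw applies a stopping rule to bits not yet read. The draws are therefore conditionally independent, have the intended laws, and satisfy \eqref{draw}.

It follows that the strings written on different blocks are independent, and that each has the law of the following string. Take i.i.d.\ pairs $(V_j,Y_j)$ with $V_j\sim\mu^L$ and $Y_j\sim\kappa(\cdot|V_j)$. Reveal them one at a time until $V_1\cdots V_J$ has a prefix $w\in\mathcal W$. Write $Y_2\cdots Y_J$, followed by $|w|-(J-1)L$ independent letters of law $P$. In this description, the decision to append a word and the length of that word are both fixed before it is revealed. Given everything revealed earlier, its letters are i.i.d.\ with law $P$. Hence the ideal run writes an i.i.d.\ sequence with law $P$, independent of $\tau$.

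\textit{The probability of failure.} Let $\varepsilon_n$ be the probability that $\tau\ge0$ or that the real run from $\tau$ has a failed draw at time $0$. By induction, the height of the real stack is at least the number of bits pushed minus the number popped in the ideal run, and this difference is negative after a failure. Let $S$ be the number of bits popped by the ideal run through time $0$, minus the number pushed before time $0$. Then
\begin{align*}
\varepsilon_n\le\mathbb P(\tau\ge0)+\mathbb E[2^{rS};\tau<0].
\end{align*}
Split $(-n,0]$ into the wait for $\tau$, the blocks that end before $0$, and a last segment. We bound the three contributions, using that $\rho(T)\ge1$ and that a word $v$ of type $T$ satisfies
\begin{align}
\mu(v)\rho(T)\le\mu(v)|T|^{1-r}\rho(T)\le G. \label{single}
\end{align}

First, \eqref{single} gives $\mu_{\max}\le G^{1/L}$. By considering the last marker before $-n$, we get for $i\ge1$
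\begin{align*}
\mathbb P(\tau+n\ge i)\le\sum_{j\ge i}z_j\mu_{\max}^j\le\sum_{j\ge i}z_jG^{j/L}.
\end{align*}
Second, a class with types $T_1,\dots,T_J$ has at most $\prod_j|T_j|$ words, each of probability $\prod_j\mu(T_j)/|T_j|$. Bound the last two draws of a block by $\bar\rho$ each. By \eqref{draw} and \eqref{extract}, the blocks of length $\ell$ contribute a factor at most
\begin{align*}
\gamma\bar\rho^{\,2}\sum_{T_1,\dots,T_J}\ \prod_{j=1}^J\mu(T_j)|T_j|^{-r}\prod_{j=1}^{J-1}\rho(T_j)\le\gamma\bar\rho^{\,2}G^{J-1}\le\gamma\bar\rho^{\,2}G^{\ell/L-1}.
\end{align*}
Third, a last segment of length $j$ is one of $z_j$ words. By \eqref{single}, these contribute at most $z_j\bar\rho^{\,2}G^{j/L-1}$.

Put $\zeta=e^\theta G^{1/L}<1$, and choose $M$ so that $\gamma\bar\rho^{\,2}G^{-1}\sum_{\ell\ge M}\zeta^\ell\le1/2$. The lengths of the parts add up to $n$. Summing over the lengths and over the number $h$ of complete blocks gives
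\begin{align*}
e^{\theta n}\varepsilon_n\le\mathbb E[e^{\theta(\tau+n)}]\left(1+\sum_{h\ge0}2^{-h}\cdot\frac{\bar\rho^{\,2}}{G}\sum_{j\ge1}z_j\zeta^j\right).
\end{align*}
The right side does not depend on $n$, and it is finite because $z_j$ grows polynomially. By stationarity, for $n>2L$,
\begin{align*}
\mathbb P(N>n+K)\le\sum_{t=-2L}^0\varepsilon_{n+t}=O(e^{-\theta n}).
\end{align*}
The same estimate shows that any finite set of outputs agrees with the ideal run, shifted by $2L$, with probability tending to $1$ as $n\to\infty$. So $(X_i)$ is i.i.d.\ with law $P$.
\end{proof}

For the converse, we run a generator on digits for which it was not designed. For a stationary law $\nu$ on $\mathcal A^{\mathbb Z}$ with marginal $\nu_0$ and entropy rate $h(\nu)$, let $d(\nu)=c(\nu_0,\mu)-h(\nu)$ be its relative entropy rate. Note that $D(\nu_0\|\mu)\le d(\nu)$.

\begin{proposition}\label{converse}
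Fix a generator and a stationary ergodic law $\nu$ on $\mathcal A^{\mathbb Z}$.
\begin{enumerate}[label=(\roman*)]
\item If $\nu(N=\infty)=0$, then the law $Q$ of $X_0$ under $\nu$ satisfies $c(Q,P)\le c(\nu_0,\mu)$.
\item If $\nu(N=\infty)>0$, then $\liminf_n n^{-1}\log\mathbb P(N>n)\ge-d(\nu)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Let $N_i$ be the number of digits read from site $i$. The digits on $[1-k,m+k]$ force the value of every $X_i$ with $1\le i\le m$ and $N_i\le k$. The outputs are i.i.d.\ under $\mathbb P$, so every sequence of digits satisfies
\begin{align*}
\prod_{1\le i\le m,\ N_i\le k}P(X_i)\ge\prod_{i=1-k}^{m+k}\mu(U_i).
\end{align*}
Taking logarithms and $\nu$-expectations gives $m\,\mathbb E_\nu[-\log P(X_0);N\le k]\le(m+2k)\,c(\nu_0,\mu)$. Let $m\to\infty$ and then $k\to\infty$.

(ii) Fix $\epsilon>0$. We claim that, with $\nu$-probability tending to $1$, the word $U_I$ on every interval $I\ni0$ of length $n$ satisfies
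\begin{align}
\mu(U_I)\ge e^{-n(c(\nu_0,\mu)+\epsilon)},\qquad \nu(U_I)\le e^{-n(h(\nu)-\epsilon)}. \label{typical}
\end{align}
The first bound is the ergodic theorem, applied in both directions. For the second, fix a large $k$ and let $m=\lfloor n/k\rfloor$. Each $I$ contains one of the intervals $(jm,(j+k-1)m]$ with $|j|\le2k$. It suffices to apply the Shannon--McMillan theorem to these $4k+1$ intervals.

The event $\{N>n\}$ is a disjoint union of cylinders on such intervals, one for each history of $n$ readings after which the generator continues. Summing over the cylinders that satisfy \eqref{typical} gives
\begin{align*}
\mathbb P(N>n)\ge e^{-n(d(\nu)+2\epsilon)}\big(\nu(N=\infty)-o(1)\big).
\end{align*}
\end{proof}

We can now bound the exponent from both sides.
\begin{theorem}[Main result]\label{main}
Under Assumption 1, $\theta_-\le\theta^*\le\theta_+$, where
\begin{align*}
\theta_-&=\sup_{0<r<1}\min\left\{\inf_{u\in\mathbb R}\Big(\frac{u^2}2-r\psi(u)\Big),\ r\log\frac1{\mu_{\max}}\right\},\\
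\theta_+&=\inf\left\{\frac{u^2}2:\ \psi(u)>0\right\}.
\end{align*}
More precisely, for each $0<\theta<\theta_-$ some causal generator has $\mathbb P(N>n)=O(e^{-\theta n})$, and every generator has $\liminf_n n^{-1}\log\mathbb P(N>n)\ge-\theta_+$.
\end{theorem}
\begin{proof}
\textit{The lower bound.} Fix $r$ for which the minimum in $\theta_-$ has a positive value $\beta$. Partition $[0,1)$ into half-open intervals $J_y$ of lengths $P(y)$, $y\in\mathcal X^L$, in decreasing order of $P(y)$. Partition it also into intervals $I_T$ of lengths $\mu(T)$, in decreasing order of $\mu(T)/|T|$. Set $\kappa(y|T)=|I_T\cap J_y|/\mu(T)$. The functions
\begin{align*}
g(s)=-\log P(y)\quad(s\in J_y),\qquad f(s)=-\log\frac{\mu(T)}{|T|}\quad(s\in I_T)
\end{align*}
are nondecreasing. Define $u=u(s)$ by $\min(s,1-s)=e^{-Lu^2/2}$, with $u<0$ for $s\le1/2$ and $u>0$ otherwise. We claim that for each $\epsilon>0$ and all large $L$,
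\begin{align}
g(s)\le L(a_P(u)+\epsilon),\qquad f(s)\ge L(a_\mu(u)-\epsilon),\qquad 0<s<1. \label{quantile}
\end{align}

If $u>0$, then $g(s)$ is at most the mean of $g$ over $(s,1)$. The word $y$ selected by a uniform point of $(s,1)$ has relative entropy at most $Lu^2/2$ with respect to $P^L$. By \eqref{average}, that mean is at most $La_P(u)$.

For a fixed $u<0$, continuity of $a_P$ provides $Q$ with $D(Q\|P)<u^2/2$ and $c(Q,P)<a_P(u)+\epsilon/2$. The event $\{-\log P(y)\le L(a_P(u)+\epsilon/2)\}$ has $Q^L$-probability tending to $1$. Its $P^L$-probability is therefore at least $e^{-LD(Q\|P)-o(L)}>e^{-Lu^2/2}$, and so $g(e^{-Lu^2/2})\le L(a_P(u)+\epsilon/2)$ for large $L$. The law of large numbers gives $g(1/2)\le L(a_P(0)+\epsilon/2)$. Now $g$ is monotone, and $a_P$ is monotone, bounded and continuous on $(-\infty,0]$. Applying these bounds on a finite grid of values of $u$ thus proves the first half of \eqref{quantile}. The second half is proved in the same way with the two tails exchanged, since $a_\mu$ is bounded.

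Take $0<\eta<1$, and form the quantities $\gamma$ and $G$ of Proposition \ref{construction} with $r'=\eta r$ in place of $r$. Then
\begin{align*}
\frac G\gamma=\sum_{T,y}|I_T\cap J_y|^{1-r'}\left(\frac{\mu(T)}{|T|}\right)^{r'}\le\int_0^1e^{r'(g(s)-f(s))}\,ds+2(L+1)^A\mu_{\max}^{r'L}.
\end{align*}
Here the integral accounts for the pairs with $J_y\subseteq I_T$, and each $I_T$ meets at most two other intervals $J_y$. By \eqref{quantile} and $r\psi(u)\le u^2/2-\beta$, the integrand is at most
\begin{align*}
e^{-\eta L(\beta-2\epsilon)}\min(s,1-s)^{-\eta},
\end{align*}
which is integrable. Also $\mu_{\max}^{r'L}\le e^{-\eta L\beta}$. Hence $\liminf_L(-L^{-1}\log G)\ge\eta\beta$. Since $\eta<1$ is arbitrary, Proposition \ref{construction} applies to every $0<\theta<\beta$.

\textit{The upper bound.} Fix a generator and $u$ with $\psi(u)>0$. Then $u\ne0$, because $\psi(0)<0$. By Proposition \ref{converse}(ii), it suffices to find ergodic laws with $\nu(N=\infty)>0$ and $d(\nu)\le u^2/2+\epsilon$, for arbitrarily small $\epsilon>0$.

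Suppose that $u<0$. Choose $\mu'$ with $D(\mu'\|\mu)\le u^2/2$ and $c(\mu',\mu)<a_P(u)$, and let $\nu$ be i.i.d.\ with marginal $\mu'$. Assume that $\nu(N=\infty)=0$, and let $Q$ be the law of $X_0$ under $\nu$. Give independent digits the law $\mu'$ on $[1,m]$ and $\mu$ elsewhere, and let $Q_m$ be the resulting average law of $X_1,\dots,X_m$. By \eqref{average}, $D(Q_m\|P)\le u^2/2$. The total variation distance between $Q_m$ and $Q$ is at most $2k/m+\nu(N>k)$ for every $k$, so it tends to $0$. Lower semicontinuity gives $D(Q\|P)\le u^2/2$. Hence $c(Q,P)\ge a_P(u)>c(\mu',\mu)$, which contradicts Proposition \ref{converse}(i).

Suppose that $u>0$, and take $u'>u$ close enough to $u$ that $a_P(u)>a_\mu(u')$. By truncating a nearly optimal distribution for $a_P(u)$, we find a finitely supported $Q$ with
\begin{align*}
D(Q\|P)\le u'^2/2,\qquad c(Q,P)>a_\mu(u').
\end{align*}
Let $\mathbb P_m$ have density $\prod_{i=1}^mQ(X_i)/P(X_i)$ with respect to $\mathbb P$. Under $\mathbb P_m$ the outputs $X_1,\dots,X_m$ are i.i.d.\ with law $Q$, and $D(\mathbb P_m\|\mathbb P)=mD(Q\|P)$. Let $Z_i=X_i$ if $Q(X_i)>0$, and let $Z_i$ be an extra symbol otherwise. Average the laws of $(U_{i+j},Z_{i+j})_{j\in\mathbb Z}$ under $\mathbb P_m$ over $1\le i\le m$. The alphabets are finite, so these averages have a weak limit point $\lambda$. It is stationary and has three properties.
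\begin{enumerate}[label=(\alph*)]
\item The sequence $(Z_j)$ is i.i.d.\ with law $Q$.
\item Almost surely, if the generator stops on $U$, then its output is $Z_0$. Indeed, each stopping history prescribes $Z_0$, and the cylinders that violate this prescription are null under all the averages.
\item The law $\lambda_U$ of the digits has $d(\lambda_U)\le D(Q\|P)$. To see this, split the words $U_{i+1}\cdots U_{i+k}$, $1\le i\le m$, into $k$ families according to $i$ modulo $k$. Each family is i.i.d.\ under $\mathbb P$. By \eqref{average} and convexity, the average law of all these words under $\mathbb P_m$ has relative entropy at most $kD(Q\|P)$ with respect to $\mu^k$. Pass to the limit in $m$, divide by $k$, and let $k\to\infty$.
\end{enumerate}
Almost every ergodic component of $\lambda$ satisfies (b), and also (a), because an i.i.d.\ law is ergodic. The entropy rate of a stationary law is the average of those of its ergodic components \cite[Theorem 8.4]{walters}. So some component satisfies (a), (b) and (c). Let $\nu$ be its law of digits. Then $d(\nu)\le u'^2/2$, and hence $c(\nu_0,\mu)\le a_\mu(u')<c(Q,P)$. By (a), (b) and Proposition \ref{converse}(i), $\nu(N=\infty)>0$. Letting $u'\downarrow u$ completes the proof.
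\end{proof}

In particular, the hypothesis of \eqref{zhao} is exactly what exponential tails require.
\begin{corollary}
A generator with an exponential tail exists if and only if Assumption 1 holds. In that case it can be chosen causal.
\end{corollary}
\begin{proof}
Necessity is Proposition \ref{necessary}. Under Assumption 1, \eqref{gibbs} gives $\psi(u)\le a_P(|u|)\le(u^2/2+\Lambda_P(r_0))/r_0$. So for each $u_0>0$ there is $r_1>0$, independent of $\mu$, such that
\begin{align}
\frac{u^2}2-r\psi(u)\ge\frac{u_0^2}4\qquad\textnormal{for } |u|\ge u_0,\ 0<r\le r_1. \label{far}
\end{align}
Choose $u_0$ so that $\psi\le\psi(0)/2<0$ on $[-u_0,u_0]$. Together with \eqref{far}, this gives $\theta_->0$.
\end{proof}

\section{Determining the Exponent}\label{sec:exact}
We give two settings in which the bounds of Theorem \ref{main} meet. In both, causal generators achieve every exponent below $\theta^*$, so reading future digits does not improve the exponent. The first setting is that of fair digits.

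\begin{theorem}\label{thm:fair}
Let $\mu$ be uniform on $A$ digits, with $H(P)<\log A$. Suppose that $\mathcal X$ is infinite, or that it is finite and $\log A\le-|\mathcal X|^{-1}\sum_k\log p_k$. Then
\begin{align*}
\theta^*=\sup_{0\le r<1}\Big\{r\log A-\log\sum_kp_k^{1-r}\Big\}.
\end{align*}
\end{theorem}
\begin{proof}
Call the right side $E$. If Assumption 1 fails, then $E=0$, and $\theta^*=0$ by Proposition \ref{necessary}. Suppose that it holds. Here $\psi=a_P-\log A$, so \eqref{gibbs} gives
\begin{align*}
\frac{u^2}2-r\psi(u)\ge r\log A-\Lambda_P(r),\qquad 0<r<1.
\end{align*}
Since $\Lambda_P(r)\ge0$ and $\mu_{\max}=1/A$, it follows that $\theta_-\ge E$.

The supremum defining $E$ does not change if it is taken over all $r\ge0$. In the infinite case this is because $\Lambda_P(r)=\infty$ for $r\ge1$. In the finite case it is because $\Lambda_P$ is convex and $\Lambda_P'(1)\ge\log A$.

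Let $\Lambda_m(r)=\log\sum_{k\le m}p_k^{1-r}$, where $m=|\mathcal X|$ in the finite case and $m$ is large otherwise. Then $p_1,\dots,p_m$ are not all equal, and one of them is below $1/A$. So $r\log A-\Lambda_m(r)$ is strictly concave and tends to $-\infty$ as $r\to\infty$. Let $E_m$ be its maximum over $r\ge0$, attained at $r_m$. In the finite case $E_m=E$. In the infinite case $E_m\downarrow E$, because these functions decrease in $m$ and have compact upper level sets in $[0,\infty)$.

For $r>r_m$, let $Q$ be proportional to $p_k^{1-r}$ on $k\le m$. Then $c(Q,P)=\Lambda_m'(r)>\log A$, so
\begin{align*}
\theta_+\le D(Q\|P)=r\Lambda_m'(r)-\Lambda_m(r).
\end{align*}
Either $r_m=0$ or $\Lambda_m'(r_m)=\log A$, so the right side tends to $E_m$ as $r\downarrow r_m$. Hence $\theta_+\le E$.
\end{proof}

The exponent is thus computed from the same power sums that supply the constants in \eqref{zhao}. By \eqref{fair}, that inequality now gives the explicit estimate
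\begin{align*}
\theta^*\ge\frac{\delta^2}{2C_r/(\sqrt\pi r^2)+2\delta/r},\qquad\delta=\log A-H(P).
\end{align*}
As an example, take the geometric law $p_k=2^{-k}$ and octal digits. The optimum is at $2^{1-r}=3/2$, and $e^{-\theta^*}=27/32$. On finite alphabets, the inequality of arithmetic and geometric means shows that the condition of Theorem \ref{thm:fair} holds whenever $A\le|\mathcal X|$. This covers the generation of any biased coin from a fair one.

The second setting allows biased digits and requires a small entropy gap.

\begin{theorem}\label{thm:biased}
Let $P$ satisfy Assumption 1. Let $\mu_0$ have full support on $\mathcal A$, with $H(\mu_0)=H(P)$, and suppose that $\sigma(\mu_0)$ and $\sigma(P)$ are positive and different. Then for all $\mu$ sufficiently close to $\mu_0$ with $\delta=H(\mu)-H(P)>0$,
\begin{align*}
\theta^*=\frac{u_*^2}2=\frac{\delta^2}{2(\sigma(\mu)-\sigma(P))^2}+O(\delta^3),
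\end{align*}
where $u_*$ is the zero of $\psi$ nearest to $0$.
\end{theorem}
\begin{proof}
For $t$ near $0$, let $Q_t$ be proportional to $p_k^{1-t}$. Then $c(Q_t,P)=\Lambda_P'(t)$ and $D(Q_t\|P)=t\Lambda_P'(t)-\Lambda_P(t)=u(t)^2/2$, where
\begin{align*}
u(t)=t\left(2\int_0^1x\Lambda_P''(xt)\,dx\right)^{1/2}.
\end{align*}
Equality holds in \eqref{gibbs} for $Q_t$, so $a_P(u(t))=\Lambda_P'(t)$. Since $\Lambda_P''(0)=\sigma(P)^2$ and $u'(0)=\sigma(P)>0$, the function $a_P$ is smooth near $0$, with $a_P'(0)=\sigma(P)$. The same argument and the implicit function theorem show that $a_\mu(u)$ is jointly smooth near $(\mu_0,0)$.

Consequently $\psi(0)=-\delta$ and $\psi'(0)=\sigma(P)-\sigma(\mu)$. Moreover, there are constants $u_0,C>0$ such that $|\psi'|\ge1/C$ and $|\psi''|\le C$ on $[-u_0,u_0]$, for all $\mu$ near $\mu_0$. For small $\delta$, the function $\psi$ has exactly one zero in this interval, namely
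\begin{align*}
u_*=\frac{\delta}{\sigma(P)-\sigma(\mu)}+O(\delta^2).
\end{align*}
It changes sign there, so $\theta_+\le u_*^2/2$.

Take $r=u_*/\psi'(u_*)$, which is positive and of order $\delta$. Once $rC<1$, the function $u^2/2-r\psi(u)$ is convex on $[-u_0,u_0]$ and has a critical point at $u_*$. Its minimum on that interval is therefore $u_*^2/2$. By \eqref{far}, it exceeds $u_*^2/2$ outside the interval when $\delta$ is small. The term $r\log(1/\mu_{\max})$ is of order $\delta$, so it also exceeds $u_*^2/2$. Hence $\theta_-\ge u_*^2/2$.
\end{proof}

\noindent\textit{Remark.} Finitary codes are often measured by the radius $R$ of the smallest symmetric window that determines $X_0$, as in \cite{hhpr}. Every such code gives a generator with $N=2R+1$, and every generator has $R<N$. The best exponent for $R$ therefore lies between $\theta^*$ and $2\theta^*$, and we do not determine its exact value. We also leave open whether the supremum $\theta^*$ is attained, and what its value is when the two bounds of Theorem \ref{main} differ.

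\end{document}
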